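# Optimal stochastic tensor methods for strongly convex strongly concave saddle point problems and monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the complexity of $p$-th order methods for stochastic saddle point problems (SPP) and monotone variational inequalities (MVI). Suppose that the operator is $\mu$-strongly monotone and is the mean of $p$-th order smooth samples with noise level $\sigma$. Reducing the distance to the solution from $R$ to $\varepsilon$ takes
$$\tilde\Theta\left(\Big(\frac{L_pR^{p-1}}{\mu}\Big)^{\frac2{3p-1}}+\frac{L_p^{1/p}\sigma^{1-1/p}}{\mu}+\frac{\sigma^2}{\mu^2\varepsilon^2}\right)$$
oracle calls. The outer terms are the deterministic and the statistical complexity. The middle term is new and can exceed both by a polynomial factor. We also obtain matching bounds for the gap and the gradient norm of monotone problems. As a consequence, the exponent $2/(p+1)$ of high-order Mirror-Prox, although suboptimal without noise, is the best possible in any bound of the form "deterministic term plus statistical term". The lower bounds hold for unconstrained SPP and all randomized methods.

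## 1 Introduction

We study the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g(x,y),\qquad g=\mathbb E\,g_\xi, \tag{1}$$
with $g$ convex in $x$ and concave in $y$. More generally, for a monotone operator $F=\mathbb EF_\xi$ on a closed convex set $\mathcal Z$, we look for
$$z^*\in\mathcal Z:\quad \langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in\mathcal Z. \tag{2}$$
Problem (1) corresponds to $F=(\nabla_xg,-\nabla_yg)$. A method observes only the derivatives of independent samples.

For first-order methods, the effects of smoothness and noise add up. Mirror-Prox [2] has gap $O(L_1R^2/N)$ after $N$ calls, and its stochastic version [3] has the optimal gap $O(L_1R^2/N+\sigma R/\sqrt N)$. The gradient norm behaves in the same way up to logarithms [4].

With exact derivatives, high-order versions of Mirror-Prox have complexity $O(\varepsilon^{-2/(p+1)})$ [5–8]. Ostroukhov, Kamalov, Dvurechensky and Gasnikov [1] carried this exponent over to strongly monotone problems and to the gradient norm, and added a superlinear local phase. The exponent was later lowered to $4/(3p+1)$ for SPP [9] and to $1/p$ for MVI [10]. The optimal value is $2/(3p-1)$ [11–14]. These bounds assume exact values of $F$. So does [15], where a deterministic error $\delta$ in the Jacobian contributes $\delta R^2/N$ to the gap.

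The first-order theory suggests that noise should add $\sigma^2/\varepsilon^2$ to the optimal complexity and change nothing else. We show that this is false for every $p\ge2$, and we find the correct complexity. Let $\varepsilon$ be the target gradient norm, and put $Q=L_pR^p/\varepsilon\ge1$ and $\theta=\sigma/\varepsilon$. Up to logarithms, the answer is:

| Noise level | Optimal complexity |
|---|---|
| $\theta\le Q^{-1/(3p-1)}$ | $Q^{2/(3p-1)}$ |
| $Q^{-1/(3p-1)}\le\theta\le Q^{1/(p+1)}$ | $Q^{1/p}\,\theta^{1-1/p}$ |
| $\theta\ge Q^{1/(p+1)}$ | $\theta^2$ |

Thus unbiased noise far below the target accuracy already rules out the deterministic rate. The exponent $1/p$ of [10] is optimal at $\theta=1$. The exponent $2/(p+1)$ of [1] is optimal where the statistical regime begins.

The work has three parts.

Firstly, we construct a stochastic high-order Mirror-Prox method that takes its Taylor models at extrapolated points. Extrapolating proximal points and anchoring are the ideas behind [11–13]. We combine them with steps restricted to a ball, as in [16], and with an unbiased correction, as in [3].

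Secondly, we obtain bounds for strongly monotone problems by restarts, as in [1], and for the gradient norm by the recursive regularization of [4, 17].

Thirdly, we prove the matching lower bound, which is the main contribution. It uses probabilistic zero-chains with smooth progress indicators [18], random rotations [19], and randomization over levels [20]. The new ingredient is a convex-concave function built from a multiscale decomposition of a bilinear chain. Its long-range terms preserve monotonicity, yet are weak enough to be hidden by unbiased noise.

Section 2 fixes notation and assumptions. Sections 3.1–3.3 contain the methods and Section 3.4 the lower bound. Section 4 discusses the scope of the results.

## 2 Preliminaries

Norms are Euclidean, or the induced operator norms. We write $B(w,r)$ for a closed ball, $\Pi$ for the projection onto $\mathcal Z$, and $N_{\mathcal Z}$ for the normal cone. The order $p\ge2$ is fixed. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. A tilde hides logarithmic factors.

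For $\eta>0$, the resolvent $Pz$ is the solution of (2) for the operator $u\mapsto\eta F(u)+u-z$. The map $P$ is nonexpansive, and $(z-Pz)/\eta\in F(Pz)+N_{\mathcal Z}(Pz)$. Monotonicity gives $\langle z-Pz,Pz-z^*\rangle\ge0$, and hence
$$\|z-Pz\|\le\|z-z^*\|. \tag{3}$$

The starting point $z_{\rm in}\in\mathcal Z$ is within distance $R$ of a solution. Put $D=\mathcal Z\cap B(z_{\rm in},2R)$. The gap is
$$G(z)=\sup_{u\in D}\langle F(u),z-u\rangle\ \text{ for MVI},\qquad G(x,y)=\sup_{(x',y')\in D}\,[g(x,y')-g(x',y)]\ \text{ for SPP}.$$

### 2.1 Assumptions

**Assumption 1.** Problem (2) has a solution, and $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ on $\mathcal Z$ for some $\mu\ge0$.

**Assumption 2.** The $(p-1)$-th derivatives of $F$ and of every $F_\xi$ are $L_p$-Lipschitz, with $L_p>0$.

**Assumption 3.** $\mathbb EF_\xi(z)=F(z)$ for all $z$, and $\mathbb E\sup_{z\in\mathcal Z}\|F_\xi(z)-F(z)\|^2\le\sigma^2$.

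The samples need not be monotone, and $F$ need not be Lipschitz. An oracle call at $w$ draws a fresh $\xi$ and returns the Taylor polynomial $\Phi_{w,\xi}$ of $F_\xi$ at $w$, of degree $p-1$. Complexity means the expected number of calls.

Assumptions 2 and 3 imply
$$\mathbb E\sup_{z\in\mathcal Z\cap B(w,r)}\|\Phi_{w,\xi}(z)-F(z)\|^2\le\omega(r)^2,\qquad \omega(r):=\sigma+L_pr^p. \tag{4}$$
We use the notation
$$r_*=(\sigma/L_p)^{1/p},\qquad \lambda=L_p^{1/p}\sigma^{1-1/p},\qquad \mathcal E(N,R)=\frac{L_pR^p}{N^{(3p-1)/2}}+\frac{\lambda R}{N}+\frac{\sigma}{\sqrt N},$$
and, when $\mu>0$,
$$\kappa=L_pR^{p-1}/\mu,\qquad \chi=\lambda/\mu .$$

Theorems 1 and 2 use only (4) and the unbiasedness of operator values. They therefore also cover an oracle that returns separate tensor estimates, if the mean-square error of the $j$-th derivative in operator norm is at most $(\sigma^{1-j/p}L_p^{j/p})^2$. Such an oracle satisfies (4) up to a constant factor.

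## 3 Main results

We first prove the rate $R\,\mathcal E(N,R)$ for the gap. Next we derive the bounds for the distance and the gradient norm. Finally we show that all three are optimal up to logarithms.

### 3.1 Extrapolated stochastic HighOrderMirrorProx

Algorithm 1 approximates a resolvent from an initial guess. Its subproblem has a solution because the operator is continuous and the set is compact and convex. We fix a measurable choice of solution.

> **Algorithm 1.** TensorProx$(F,z,w,\eta,r)$
>
> 1. Call the oracle at $w\in\mathcal Z$ and obtain $\Phi$.
> 2. Find $w^+\in\mathcal Z\cap B(w,r)$ with $\langle\eta\Phi(w^+)+w^+-z,\,u-w^+\rangle\ge0$ for all $u\in\mathcal Z\cap B(w,r)$.
> 3. If $\|w^+-w\|<r$, return $\hat z=w^+$. Otherwise set $w=w^+$ and go to step 1.

**Lemma 1.** *Let $\eta\,\omega(r)\le c_0r$ with $c_0\le1/4$. The number $m$ of calls in Algorithm 1 satisfies $\mathbb Em\le2+3\|w-Pz\|^2/r^2$. Moreover, there are a random vector $a$ and a random variable $E$ such that*
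$$\hat z=\Pi(z-\eta a),\qquad \eta\|a-F(\hat z)\|\le E,\qquad \|\hat z-Pz\|\le E,\qquad \mathbb EE^2\le c_0^2r^2\,\mathbb Em .$$

*Proof.* Consider step $i$, from $w$ to $w^+$. Let $E_i=\eta\sup\|\Phi-F\|$, the supremum being over $\mathcal Z\cap B(w,r)$. Put $d=\|w-Pz\|$ and $d_+=\|w^+-Pz\|$.

The ball constraint has a multiplier $\alpha\ge0$, which is zero at the last step, such that
$$0\in\eta\Phi(w^+)+w^+-z+\alpha(w^+-w)+N_{\mathcal Z}(w^+).$$
The operator defining $Pz$ is $1$-strongly monotone, so
$$d_+^2+\alpha\langle w^+-w,w^+-Pz\rangle\le E_id_+ .$$
At the last step this gives $d_+\le E_m$.

At every other step $\|w^+-w\|=r$. If $d_+>E_i$, the inner product is negative, and $d_+^2\le d^2-r^2$. If $d_+\le E_i$, then $r^2\le2d^2+2E_i^2$. In both cases
$$d_+^2\le d^2-r^2/2+2E_i^2 .$$
Summing, with $w$ now the initial guess, we get
$$(m-1)r^2/2\le\|w-Pz\|^2+2\sum_{i\le m}E_i^2 .$$
The event $\{m\ge i\}$ is determined before the $i$-th sample is drawn. Hence (4) gives $\mathbb E\sum_{i\le m}E_i^2\le c_0^2r^2\,\mathbb Em$. The same two inequalities hold for $\min\{m,k\}$, and letting $k\to\infty$ proves the bound on $\mathbb Em$. Take $E=E_m$ and $a=\Phi(\hat z)$. ∎

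Algorithm 2 uses an integer $T_0$ and a number $c_0\le1/30$. Both depend only on $p$ and are chosen in the proof of Theorem 1.

> **Algorithm 2.** Extrapolated stochastic HighOrderMirrorProx
>
> **Input:** $z_{\rm in}$, $R$, $N=2^K$. For phases $k=0,\dots,K$:
>
> 1. Let $r_k$ be the point of $[2^{-3k/2}R,\ 2^{-k/2}R]$ closest to $r_*$. Set $\eta_k=c_0r_k/\omega(r_k)$, $\nu_k=2^{-k}/\eta_k$ and $T_k=2^kT_0$.
> 2. Obtain $F^k$ and $F^k_\xi$ by adding $\nu_k(\cdot-z_{\rm in})$ to $F$ and $F_\xi$.
> 3. Let $z_0=w_0$ be the final iterate of the previous phase, or $z_{\rm in}$ if $k=0$. For $t=0,\dots,T_k-1$, with a fresh sample $\xi_t$, compute
> $$\begin{aligned}\hat z_t&=\mathrm{TensorProx}(F^k,z_t,w_t,\eta_k,r_k),\\ z_{t+1}&=\Pi\big(z_t-\eta_kF^k_{\xi_t}(\hat z_t)\big),\\ w_{t+1}&=\Pi(z_{t+1}+\hat z_t-z_t).\end{aligned}$$
>
> **Return** the average $\bar z$ of the points $\hat z_t$ of the last phase.

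Fix a phase and omit its index from $r,\eta,\nu,T$. Put $\beta=\eta\nu=2^{-k}$, let $P$ be the resolvent of $F^k$, and let $v_t=z_t-Pz_t$. With $E_t$ the variable from Lemma 1 at iteration $t$, define
$$e_t=E_t+\eta\|F_{\xi_t}(\hat z_t)-F(\hat z_t)\|,\qquad S=\mathbb E\sum_{t<T}e_t^2,\qquad V_t=\mathbb E\|v_t\|^2 .$$

**Lemma 2.** *The expected number $M$ of calls in the phase satisfies*
$$M\le6T+30V_0/r^2,\qquad S\le c_0^2(12Tr^2+60V_0),\qquad V_T\le2^{-T_0}V_0+16S. \tag{5}$$
*For all $u\in\mathcal Z$,*
$$2\eta\langle F_{\xi_t}(\hat z_t),\hat z_t-u\rangle\le(1-\tfrac\beta2)\|z_t-u\|^2-\|z_{t+1}-u\|^2+\beta\|u-z_{\rm in}\|^2+e_t^2. \tag{6}$$

*Proof.* Put $\delta_t=z_{t+1}-Pz_t$. Lemma 1 gives $\|\delta_t\|\le2e_t$. Since $Pz_{t+1}-Pz_t=\delta_t-v_{t+1}$, strong monotonicity of $F^k$ yields
$$\langle v_{t+1}-v_t,\ \delta_t-v_{t+1}\rangle\ge\beta\|\delta_t-v_{t+1}\|^2 .$$
Expand the left side, and use $2\|\delta_t-v_{t+1}\|^2\ge\|v_{t+1}\|^2-2\|\delta_t\|^2$ and Young's inequality. This gives
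$$(1+\beta)\|v_{t+1}\|^2+\tfrac12\|v_{t+1}-v_t\|^2\le\|v_t\|^2+16e_t^2. \tag{7}$$
The bound on $V_T$ follows, because $(1+\beta)^{1/\beta}\ge2$.

The guesses satisfy $\|w_0-Pz_0\|=\|v_0\|$ and
$$\|w_{t+1}-Pz_{t+1}\|\le\|v_{t+1}-v_t\|+e_t .$$
Summing (7), we obtain $\mathbb E\sum_{t<T}\|w_t-Pz_t\|^2\le5V_0+66S$. By Lemma 1,
$$M\le3T+3(5V_0+66S)/r^2,\qquad S\le2c_0^2r^2M .$$
These expectations are finite by induction on $t$. Since $396c_0^2\le1/2$, the other two bounds in (5) follow.

For (6), write $\hat z_t=\Pi(z_t-\eta a)$ and $a'=F^k_{\xi_t}(\hat z_t)$. The optimality conditions of the two projections give the Mirror-Prox inequality [2]
$$2\eta\langle a',\hat z_t-u\rangle\le\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|\hat z_t-z_t\|^2+\eta^2\|a-a'\|^2 .$$
Here $\eta\|a-a'\|\le e_t$. It remains to use
$$2\langle\hat z_t-z_{\rm in},\hat z_t-u\rangle\ge\|\hat z_t-u\|^2-\|u-z_{\rm in}\|^2$$
and $\beta\|\hat z_t-u\|^2+\|\hat z_t-z_t\|^2\ge\frac\beta2\|z_t-u\|^2$. ∎

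**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mathbb E\|z_{\rm in}-z^*\|^2\le R^2$. The initial data may be random if they are independent of the samples used in the run. Algorithm 2 makes at most $CN$ calls in expectation, and for a constant $C_0=C_0(p)$,*
$$\mathbb E\,G(\bar z)\le C_0R\,\mathcal E(N,R),\qquad \mu\,\mathbb E\|\bar z-z^*\|^2\le C_0R\,\mathcal E(N,R).$$

*Proof.* The parameters satisfy
$$4^{-k}R^2\le2^kr_k^2\le R^2,\qquad 2^{-3/2}r_k\le r_{k+1}\le r_k,\qquad \eta_{k+1}\le3^p\eta_k. \tag{8}$$
At the start of phase $k$, put
$$a_k=V_0/(2^kr_k^2),\qquad b_k=\mathbb E\|z_0-z^*\|^2/R^2 .$$
We first show that both sequences are bounded. We have $b_0\le1$. Also $a_0\le1$ by (3), since the regularized resolvent at $z_{\rm in}$ equals a resolvent of $F$ with a smaller step.

For $u=z^*$, the left side of (6) has nonnegative expectation. Together with (5), this gives
$$b_{k+1}\le e^{-T_0/2}b_k+T_0+60c_0^2(T_0+a_k). \tag{9}$$

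Let $z$ be the final iterate of phase $k$, and put $y=Pz$ and $v=z-y$. Primes refer to phase $k+1$. Then $y=P'z'$ for
$$z'=y+\eta'\big[v/\eta+(\nu'-\nu)(y-z_{\rm in})\big].$$
Consequently,
$$\|z-P'z\|\le\|v\|+\|z'-z\|\le(2+3^p)\|v\|+3^p2^{-k}\|y-z_{\rm in}\| .$$
Use $\|y-z_{\rm in}\|\le\|v\|+\|z-z^*\|+\|z^*-z_{\rm in}\|$, then (5) and (8). We obtain
$$a_{k+1}\le C\big[2^{-T_0}a_k+c_0^2(T_0+a_k)+b_{k+1}+1\big], \tag{10}$$
where $C$ is independent of $T_0$ and $c_0$.

Choose $T_0$ large and $c_0$ small. Then (9) and (10) imply $a_{k+1}+b_{k+1}\le\frac12(a_k+b_k)+C$, so $a_k,b_k\le C$. By (5), phase $k$ costs $O(2^k)$ calls and has $S\le CR^2$.

Now sum (6) over the last phase. The vectors $\Delta_t=F(\hat z_t)-F_{\xi_t}(\hat z_t)$ are martingale differences, so
$$\mathbb E\sup_{u\in D}\sum_t\langle\Delta_t,\hat z_t-u\rangle\le2R\,\mathbb E\Big\|\sum_t\Delta_t\Big\|\le2R\sigma\sqrt T\le CR^2/\eta .$$
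Therefore
$$\mathbb E\sup_{u\in D}\frac1T\sum_t\langle F(\hat z_t),\hat z_t-u\rangle\le\frac{CR^2}{\eta T}\le\frac{CR^2}{N}\,\frac{\omega(r_K)}{r_K}. \tag{11}$$
This bounds $\mathbb EG(\bar z)$, by monotonicity for MVI and by convexity and concavity for SPP. Summing (6) with $u=z^*$ gives the same bound for $\mu\,\mathbb E\|\bar z-z^*\|^2$.

If $r_K>r_*$, then $r_K=R/N^{3/2}$ and $\omega(r_K)\le2L_pr_K^p$. If $r_K=r_*$, then $\omega(r_K)/r_K=2\lambda$. If $r_K<r_*$, then $r_K=R/\sqrt N$ and $\omega(r_K)\le2\sigma$. In each case the right side of (11) is at most $CR\,\mathcal E(N,R)$. ∎

### 3.2 Restarts and local superlinear convergence

Under strong monotonicity we restart Algorithm 2. The restart rule also produces the superlinear local phase, so no switch to another method is needed.

> **Algorithm 3.** Restarted method
>
> Set $u_0=z_{\rm in}$, $R_0=R$, $i=0$. While $R_i>\varepsilon$:
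>
> 1. Let $N_i\in\{1,2,4,\dots\}$ be minimal with $C_0\,\mathcal E(N_i,R_i)\le\mu R_i/4$.
> 2. Obtain $u_{i+1}$ from Algorithm 2 with input $u_i,R_i,N_i$.
> 3. Set $R_{i+1}^2=C_0R_i\,\mathcal E(N_i,R_i)/\mu$ and increase $i$.
>
> **Return** $u_i$.

**Theorem 2.** *Let Assumptions 1–3 hold with $\mu>0$, and let $0<\varepsilon<R$. Algorithm 3 returns $u$ with $\mathbb E\|u-z^*\|^2\le\varepsilon^2$. Its complexity is*
$$O\Big(\kappa^{\frac2{3p-1}}+\chi\log(2+\chi)+\frac{\sigma^2}{\mu^2\varepsilon^2}+\log\log\frac{4R}\varepsilon\Big).$$

*Proof.* Theorem 1 gives $\mathbb E\|u_i-z^*\|^2\le R_i^2$ by induction, and $R_{i+1}\le R_i/2$. We must bound $\sum_iN_i$. Put $\kappa_i=L_pR_i^{p-1}/\mu$ and $\theta_i=\sigma/(\mu R_i)$, so that $\chi^p=\kappa_i\theta_i^{p-1}$.

If $N_i\ge2$, minimality gives
$$N_i\le C\max\{\kappa_i^{2/(3p-1)},\ \chi,\ \theta_i^2\}.$$
The first and third entries sum geometrically. The middle entry is the largest only when $\chi^{-1/2}\le\theta_i\le\chi^{1/2}$, which happens for $O(\log(2+\chi))$ restarts.

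If $N_i=1$, put $m_i=3C_0\max\{\kappa_i,\theta_i\}$. Then $m_i\le3/4$ and $R_{i+1}/R_i\le\sqrt{m_i}$. Except at the last restart, this implies $m_i\ge(\varepsilon/R)^2$.

When $\kappa_i\ge\theta_i$, we have $3C_0\kappa_{i+1}\le m_i^{3/2}$. Otherwise $3C_0\theta_{i+1}\ge m_i^{1/2}$. Since $\kappa_i$ decreases and $\theta_i$ does not, each case occurs $O(\log\log(4R/\varepsilon))$ times. ∎

### 3.3 Gradient norm minimization

**Theorem 3.** *Let Assumptions 1–3 hold on the whole space. A point $\hat z$ with $\mathbb E\|F(\hat z)\|\le\varepsilon$ can be found with complexity*
$$\tilde O\Big(1+\Big(\frac{L_pR^p}{\varepsilon}\Big)^{\frac2{3p-1}}+\frac{L_p^{1/p}\sigma^{1-1/p}R}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\Big).$$

*Proof.* Put $R_j=2^{-j}R$. For a sufficiently large constant $C'$, let $J\ge0$ be the least integer with
$$2^{-J}(\lambda R+L_pR^p)\le\delta:=\frac{\varepsilon}{C'(J+1)} .$$
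Thus $J$ is logarithmic in the parameters.

Set $A_{-1}=F$, $u_{-1}^*=z^*$ and $u_0=z_{\rm in}$. For $0\le j\le J$, define
$$A_j=A_{j-1}+\frac{\delta}{R_j}(\cdot-u_j),$$
and let $u_j^*$ be its zero. For $j<J$, compute $u_{j+1}$ by Algorithm 2 for $A_j$ with input $u_j,R_j,N$. Here $N$ is the least power of two with $C_0\mathcal E(N,R)\le\delta/4$.

By (3), $\|u_j-u_j^*\|\le\|u_j-u_{j-1}^*\|$. Theorem 1 then gives, by induction,
$$\mathbb E\|u_j-u_j^*\|^2\le R_j^2,\qquad \mathbb E\|u_{j+1}-u_j^*\|^2\le R_{j+1}^2 .$$
In particular, $\mathbb E\|u_{j+1}-u_j\|\le2R_j$.

The final step needs a more accurate model. Suppose $\sigma>0$, and let $\Phi_w$ be the Taylor polynomial of $F$. The supremum of $\|\Phi_{w,\xi}-\Phi_w\|$ on $B(w,r_*)$ has $L^2$ norm at most $3\sigma$. Restrict this polynomial to lines through $w$, and use the equivalence of norms on polynomials of degree less than $p$. The supremum of its nonconstant part on $B(w,r)$ then has $L^2$ norm at most
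$$C\sigma\sum_{j=1}^{p-1}(r/r_*)^j\le C(\lambda r+L_pr^p).$$
Replace the constant term of $\Phi_{w,\xi}$ by the average of $\lceil\sigma^2/\delta^2\rceil$ sampled values. The resulting model satisfies (4) at $r=R_J$ with $C''\delta$ in place of $\omega(r)$. If $\sigma=0$, the original model already does.

Using these models, run Algorithm 1 for $A_J$ with $z=w=u_J$, $r=R_J$ and $\eta=R_J/(4C''\delta)$. By (3) and Lemma 1, it takes at most five steps in expectation. Its output satisfies $\mathbb E\|\hat z-u_J\|\le CR_J$ and
$$\mathbb E\|A_J(\hat z)\|\le\eta^{-1}\mathbb E\big(\|\hat z-u_J\|+E\big)\le C\delta .$$
Hence
$$\mathbb E\|F(\hat z)\|\le C\delta+\sum_{j=0}^J\frac\delta{R_j}\mathbb E\|\hat z-u_j\|\le C(J+1)\delta\le\varepsilon .$$
The total cost is $O(1+JN+\sigma^2/\delta^2)$. ∎

### 3.4 Lower bound

Fix $L_p,\mu,R>0$ and $\sigma\ge0$. Let $\mathcal C_d$ be the class of problems (1) on $\mathbb R^d\times\mathbb R^d$ that satisfy Assumptions 1–3 and have $\|z^*\|\le R$. The starting point is $0$. We say that a randomized method *fails* if, on some problem in $\mathcal C_d$, its output is at distance at least $R/4$ from $z^*$ with probability at least $1/4$. Queries are unrestricted.

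The hard functions are perturbations of one quadratic. Fix $n\ge2$ and $h\ge1$. Write $z=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)\in\mathbb R^2$, and let $|z_i|$ be the Euclidean norm. Extend the sequence by
$$z_i=(h,h)\quad(i\le0),\qquad z_i=0\quad(i>n).$$
Directions of differentiation are extended by zero. For $b\ge1$, put
$$W_b(z)=\frac1b\sum_{i\in\mathbb Z}(x_iy_{i+b}-x_{i+b}y_i).$$
This sum has at most $2n$ nonzero terms. The quadratic is
$$q(z)=\sum_{i=1}^{n+1}\big[(x_i-x_{i-1})^2-(y_i-y_{i-1})^2\big]+2W_1(z).$$

**Definition.** A *chain with parameters* $(\tau,\sigma_0,\bar\ell)$, where $\tau\ge1$, consists of a random smooth function $f_\xi$ for every $h\ge1$, and a random integer $\ell(\xi)\ge1$ with $\mathbb E\ell(\xi)\le\bar\ell$. The mean $f=\mathbb Ef_\xi$ must be convex-concave, and the following must hold.

- **(a)** The derivatives of $f$ and $f_\xi$ of orders $2,\dots,p+1$ are bounded by $C$.
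- **(b)** $|\langle\nabla(f-q)(z),u\rangle|\le\tau$ for all $z$, whenever $u$ is the indicator of an interval of $x$-coordinates or of an interval of $y$-coordinates.
- **(c)** The function $f_\xi-f$ and its gradient are bounded uniformly in $\xi$ and $z$, and $\mathbb E\sup_z\|\nabla(f_\xi-f)\|^2\le\sigma_0^2$. If $\sigma_0=0$, then $f_\xi=f$.
- **(d)** For $t\ge0$, on the open set $\mathcal U_t=\{z:|z_i|<1/8\text{ for all }i>t\}$, the function $f_\xi$ does not depend on $z_i$ for $i>t+\ell(\xi)$.

Property (b) keeps the last coordinates of the solution large. Property (d) limits how quickly a method can discover them.

**Lemma 3.** *There is a constant $C_1$ with the following property. Suppose that a chain exists and that $\Lambda,r>0$ satisfy*
$$C_1\Lambda r^{1-p}\le L_p,\qquad 2\Lambda r\sigma_0\le\sigma,\qquad 4n\mu\le\Lambda,\qquad 2r\tau\sqrt n\le R. \tag{12}$$
*Then, for all large $d$, every method with complexity at most $\bar N=n/(128\bar\ell)$ on $\mathcal C_d$ fails.*

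*Proof.* Put $h=R/(2r\sqrt n)\ge\tau$ and $\mu_0=\mu/\Lambda\le1/(4n)$.

*The solution.* Let $s_i^\pm=x_i\pm y_i$. Direct differentiation gives
$$\partial_{x_i}q-\partial_{y_i}q=4(s_i^+-s_{i-1}^+),\qquad \partial_{x_i}q+\partial_{y_i}q=4(s_i^--s_{i+1}^-).$$
By (b), there are continuous functions with $|\epsilon_j^\pm(z)|\le2h$ such that
$$\begin{aligned}\sum_{i=1}^j(\partial_{x_i}f-\partial_{y_i}f)&=4(s_j^+-2h)+\epsilon_j^+(z),\\ \sum_{i=j}^n(\partial_{x_i}f+\partial_{y_i}f)&=4s_j^-+\epsilon_j^-(z).\end{aligned} \tag{13}$$
Brouwer's theorem gives a point $z^\circ$ at which all right sides vanish. It is a saddle point of $f$, with $|s_j^+-2h|\le h/2$ and $|s_j^-|\le h/2$. Thus $\|z^\circ\|\le2h\sqrt n$.

Let $z^*$ be the saddle point of $f+\frac{\mu_0}2(\|x\|^2-\|y\|^2)$. By (3), $\|z^*\|\le2h\sqrt n$. At $z^*$, the first identity in (13) gives
$$4|s_j^+-2h|\le2h+\mu_0\sqrt{2n}\,\|z^*\|\le3h .$$
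Consequently,
$$|z_j^*|\ge7h/8\qquad(1\le j\le n). \tag{14}$$

*The embedding.* Let $U_1,U_2$ be independent, uniformly distributed $d\times n$ matrices with orthonormal columns. For $X,Y\in\mathbb R^d$, put $x=U_1^\top X$ and $y=U_2^\top Y$.

Choose a smooth radial $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. Choose a smooth convex radial $K$ that vanishes on $B(0,1/2)$ and satisfies $\nabla^2K\succeq I$ for $1\le\|X\|\le2$. Take its radial profile to be affine beyond $3$. The derivatives of $\zeta$, and those of $K$ of order at least two, are bounded independently of $d$. Define
$$\begin{aligned}g_\xi(X,Y)={}&\zeta(X/B)\,\zeta(Y/B)\,f_\xi(z)+C_2B^2\big[K(X/B)-K(Y/B)\big]\\&+\frac{\mu_0}2\big(\|X\|^2-\|Y\|^2\big).\end{aligned}$$

Take $B>4h\sqrt n$ sufficiently large, independently of $d$. By (a) and (c), $|f_\xi|\le CB^2$ and $\|\nabla f_\xi\|\le CB$ on the support of the cutoff. The first term therefore has derivatives of orders $2,\dots,p+1$ bounded by $C$.

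The mean of this term has a positive semidefinite $XX$-Hessian unless $B\le\|X\|\le2B$. The symmetric statement holds for $Y$. So, for a large constant $C_2$, the function $g=\mathbb Eg_\xi$ is $\mu_0$-strongly convex and $\mu_0$-strongly concave. Its saddle point is $(U_1x^*,U_2y^*)$.

By (c), enlarging $B$ ensures $\mathbb E\sup\|\nabla(g_\xi-g)\|^2\le4\sigma_0^2$. Now (12) shows that the samples $\Lambda r^2g_\xi(\cdot/r)$ define a problem in $\mathcal C_d$. We continue with the unscaled functions.

*The information.* Put $m=\lfloor8\bar N\rfloor$. Fix the random seed of the method and the samples $\xi_1,\dots,\xi_m$. Let $t_j=\min\{n,\sum_{i\le j}\ell(\xi_i)\}$.

Consider an auxiliary run in which call $j$ is answered after replacing all columns of $U_1,U_2$ with index above $t_j$ by zero. The query or output produced after $j$ calls depends only on the first $t_j$ columns. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-n$. If the point satisfies $\|X\|,\|Y\|\le2B$, Markov's inequality gives
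$$\mathbb P(|z_i|\ge1/8)\le512B^2/(d-n)\qquad(i>t_j).$$
For large $d$, a union bound shows that the following holds with probability at least $7/8$. For every $j\le m$, the point produced after $j$ calls has either $\max\{\|X\|,\|Y\|\}>2B$ or $z\in\mathcal U_{t_j}$. On this event, (d) and the cutoff imply by induction that the true and auxiliary runs coincide.

By Markov's inequality, more than $m$ calls are made with probability at most $1/8$. Also,
$$\mathbb P(t_m>n/2)\le2m\bar\ell/n\le1/8 .$$
Hence, with probability at least $5/8$, the output either has norm above $2B$ or satisfies $|z_i|<1/8$ for all $i>n/2$. By (14), its distance to the solution is then at least $h\sqrt n/2$. After scaling, this is $R/4$. The same probability bound holds for some fixed $U_1,U_2$. ∎

To obtain (d), one can flatten every term of $q$ near zero, in the spirit of [13, 21]. Each flattened coupling term contributes a constant to (b), so $\tau$ is of order $n$.

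To do better, we view $W_1$ as twice the signed area enclosed by the planar path $(z_i)$. We split this area into triangles at dyadic scales and flatten the triangles. Each scale then contributes only a constant to (b). Scale $b$ couples coordinates at distance $b$, but we can reveal the relevant terms with probability of order $1/b$ at constant cost in variance.

**Lemma 4.** *For every $n\ge2$ there are chains with parameters*
$$(Cn,\ 0,\ 1)\qquad\text{and}\qquad(C\log n,\ C\sqrt{\log n},\ C\log n).$$

*Proof.* Fix a smooth compactly supported $\pi:\mathbb R\to\mathbb R$ with $\pi(a)=a$ for $|a|\le2$. Choose a smooth even convex $H$ that vanishes on $[-1,1]$, has compactly supported $H''$, and satisfies
$$H''\ge\|\pi\|_\infty|\pi''|\ \text{ everywhere},\qquad H''(a)\ge|(\pi^2)''(a)|\ \text{ for }|a|\ge2 .$$
Define
$$\varphi(a)=a^2-\pi(a)^2+H(a),\qquad \psi(a,a')=aa'-\pi(a)\pi(a')+H(a)-H(a').$$
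Then $\varphi$ is convex and $\psi$ is convex-concave. Both vanish when their arguments lie in $[-1,1]$. All derivatives of positive order of $\varphi(a)-a^2$ and $\psi(a,a')-aa'$ are bounded. Put
$$V(z)=\sum_{i=1}^{n+1}\big[\varphi(x_i-x_{i-1})-\varphi(y_i-y_{i-1})\big].$$

*The first chain.* Take
$$f_\xi=f=V+2\sum_{i=0}^n\big[\psi(x_i,y_{i+1})+\psi(-x_{i+1},y_i)\big].$$
Each coordinate occurs in a bounded number of terms, which gives (a) and (b) with $\tau=Cn$. Property (c) is trivial. On $\mathcal U_t$, all terms with both indices above $t$ vanish, so (d) holds with $\ell=1$.

*The mean of the second chain.* From now on, $b$ ranges over $1,2,4,\dots$. Write $z_{i,b}=(z_{i-b},z_i,z_{i+b})$. Let $I_b$ be the set of $i$ for which one of these three indices lies in $\{1,\dots,n\}$. Then $|I_b|\le3n$.

For a triple $w=((x_-,y_-),(x_\circ,y_\circ),(x_+,y_+))$, define
$$\begin{aligned}A(w)&=(x_\circ-x_-)(y_+-y_\circ)+(x_\circ-x_+)(y_\circ-y_-),\\ \Psi(w)&=\psi(x_\circ-x_-,\,y_+-y_\circ)+\psi(x_\circ-x_+,\,y_\circ-y_-),\end{aligned}$$
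and let $\rho=\Psi-A$. We have $A(z_{i,b})=0$ for $i\notin I_b$. Expanding $A$ gives
$$\frac1b\sum_{i\in I_b}A(z_{i,b})=2W_b(z)-2W_{2b}(z).$$
Since $W_b(z)\to0$ as $b\to\infty$, the sum over scales telescopes:
$$\sum_b\frac1b\sum_{i\in I_b}A(z_{i,b})=2W_1(z). \tag{15}$$
Define
$$f(z)=V(z)+\sum_b\frac1b\sum_{i\in I_b}\Psi(z_{i,b}).$$
The series converges locally uniformly with all derivatives, and every term is convex-concave. By (15), $f-q$ consists of the corrections $\varphi(a)-a^2$ in $V$ and the sum $\sum_bb^{-1}\sum_i\rho(z_{i,b})$.

For a unit direction $u$, put $u_{i,b}^\#=|u_{i-b}|+|u_i|+|u_{i+b}|$. Then $\sum_i(u^\#_{i,b})^2\le9$. The $k$-th derivative of $\rho(z_{i,b})$ along $u$ is at most $C(u_{i,b}^\#)^k$ in absolute value. The norm of a symmetric tensor is attained on equal arguments, and $\sum_b1/b=2$. This proves (a) for $f$.

Now let $u$ be an interval indicator as in (b). The function $\rho$ depends only on differences within a triple. At most $4\min\{b,n\}$ triples of scale $b$ have nonconstant $u$, and only two terms of $V$ are affected. Therefore
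$$|\langle\nabla(f-q),u\rangle|\le C+C\sum_b\frac{\min\{b,n\}}b\le C\log n .$$

*The samples.* Apply $\pi$ coordinatewise, and put
$$\Gamma(w)=\rho(w)-\rho(w-\pi w)+A(\pi w).$$
This function and each of its derivatives are bounded. If the three points of $w$ have norm at most $1/2$, then $\pi w=w$ and $\Gamma(w)=\Psi(w)=0$. Identity (15) also holds for the sequence $\pi z$, so
$$f=f^0+\sum_b\frac1b\sum_{i\in I_b}\Gamma(z_{i,b}),$$
where
$$f^0=V+2W_1(z)-2W_1(\pi z)+\sum_b\frac1b\sum_{i\in I_b}\rho(z_{i,b}-\pi z_{i,b}).$$
On $\mathcal U_t$ we have $\pi z_i=z_i$ for $i>t$. Thus $f^0$ depends there only on $z_1,\dots,z_{t+1}$.

Choose a smooth $\gamma:\mathbb R^2\to[0,1]$ that equals $0$ on $B(0,1/8)$ and $1$ at all points of norm at least $1/4$. Choose a smooth $\vartheta$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define
$$\Theta_{i,b}(z)=\vartheta\Big(\frac1b\sum_{j\ge i-b}\gamma(z_j)^2\Big),\qquad M_b(z)=\sum_{i\in I_b}\Theta_{i,b}(z)\,\Gamma(z_{i,b}).$$
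Let $\mathbb P(\xi=b)=1/(2b)$, and set
$$f_\xi=f-\sum_b\frac{M_b}b+2M_\xi,\qquad \ell(\xi)=2\min\{\xi,n\}.$$
Then $\mathbb Ef_\xi=f$ and $\mathbb E\ell(\xi)\le C\log n$.

*Property (d).* We have
$$f_\xi=f^0+\sum_b\frac1b\sum_{i\in I_b}(1-\Theta_{i,b})\,\Gamma(z_{i,b})+2M_\xi .$$
On $\mathcal U_t$, all factors $\Theta_{i,b}$ depend only on $z_1,\dots,z_t$. If $i+b>t$, the sum inside $\Theta_{i,b}$ has at most $2b$ nonzero terms, so $\Theta_{i,b}=1$. The double sum therefore depends only on $z_1,\dots,z_t$.

In $M_\xi$, the triples with $i-\xi>t$ vanish. The remaining triples involve only indices up to $t+2\xi$. This proves (d).

*Properties (a) and (c).* We claim that, everywhere,
$$|M_b|\le Cn,\qquad \|\nabla M_b\|\le C\sqrt{\min\{b,n\}},\qquad \|\nabla^kM_b\|\le C\quad(2\le k\le p+1). \tag{16}$$
The first bound follows from $|I_b|\le3n$.

For the others, fix $z$, and let $t$ be the least integer with $\sum_{j\ge t}\gamma(z_j)^2<4b$. It exists because $\gamma(z_j)=1$ for $j\le0$ and $\gamma(z_j)=0$ for $j>n$.

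If $i-b<t$, then $\Theta_{i,b}$ vanishes near $z$. If $i-b\ge t$, then $\Gamma(z_{i,b})$ vanishes near $z$ unless the triple contains a point of norm at least $1/4$. Fewer than $4b$ indices $j\ge t$ have $|z_j|\ge1/4$, and each belongs to three triples. Hence at most $12\min\{b,n\}$ terms of $M_b$ contribute.

Consider one such term and a unit direction $u$. By Cauchy–Schwarz, the argument of $\vartheta$ has first derivative along $u$ at most $C/\sqrt b$. Its higher derivatives are at most $C/b$. The same bounds hold for the derivatives of $\Theta_{i,b}$. The $k$-th derivative of $\Gamma(z_{i,b})$ is at most $C(u_{i,b}^\#)^k$.

By the product rule, the first derivative of the term is at most $C(b^{-1/2}+u^\#_{i,b})$. Each derivative of order $2,\dots,p+1$ is at most $C(b^{-1/2}+u^\#_{i,b})^2$. Summing over the contributing terms, and using $\sum_i(u^\#_{i,b})^2\le9$, proves (16).

Now (a) holds for every sample. Moreover, $f_\xi-f$ is uniformly bounded, and
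$$\sup_z\|\nabla(f_\xi-f)\|\le C\sqrt{\min\{\xi,n\}}.$$
Since $\mathbb E\min\{\xi,n\}\le C\log n$, this gives (c). ∎

**Theorem 4.** *For all $L_p,\mu,R>0$, all $\sigma\ge0$, and all sufficiently large $d$, every randomized method fails if its complexity on $\mathcal C_d$ is at most*
$$c\Big(1+\kappa^{\frac2{3p-1}}+\frac{\chi}{\log^3(2+\chi)}+\frac{\sigma^2}{\mu^2R^2}\Big).$$

*Proof.* Put $\theta=\sigma/(\mu R)$. It suffices to treat the terms separately.

*The statistical term.* Take
$$g_\xi=\tfrac\mu2(\|X\|^2-\|Y\|^2)-\xi X_1,\qquad \xi\sim\mathcal N(\pm\mu R,\sigma^2).$$
The two solutions are at distance $2R$ from each other. Suppose the complexity is at most $c\max\{1,\theta^2\}$ with $c<1/8$. With probability at least $7/8$, the method uses at most $k=\lfloor8c\max\{1,\theta^2\}\rfloor\le8c\theta^2$ samples.

The two laws of $k$ samples have Kullback–Leibler divergence at most $16c$. By Pinsker's inequality, for one of the signs the error is at least $R$ with probability at least $(1-\sqrt{8c})/2-1/8$. This exceeds $1/4$ for small $c$.

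The same bound covers the $\kappa$-term when $\kappa\le C$, and the $\chi$-term when $\chi\le\max\{C,\theta^2\}$.

*The deterministic term.* Use the first chain of Lemma 4, with $r=R/(2\tau\sqrt n)$ and $\Lambda=L_pr^{p-1}/C_1$. Conditions (12) reduce to $n^{(3p-1)/2}\le c\kappa$. Lemma 3 gives the bound $c\kappa^{2/(3p-1)}$.

*The mixed term.* Let $\chi$ be large and at least $\theta^2$. Use the second chain, with
$$r=r_*,\qquad \Lambda=\frac{\lambda}{C\sqrt{\log n}},\qquad n=\Big\lfloor\frac{c\chi}{\log^2\chi}\Big\rfloor .$$
Since $\lambda=L_pr_*^{p-1}=\sigma/r_*$, the first two conditions in (12) hold for large $C$. The third holds for small $c$. So does the fourth, because
$$R/r_*=\chi/\theta\ge\sqrt\chi\qquad\text{and}\qquad\tau\le C\log n .$$
Lemma 3 gives the bound $cn/\log n$, which is of order $\chi/\log^3\chi$. ∎

**Corollary 1.** *For $\varepsilon\le R/9$, the dimension-independent complexity of achieving $\mathbb E\|z-z^*\|^2\le\varepsilon^2$ is*
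$$\tilde\Theta\Big(1+\kappa^{\frac2{3p-1}}+\chi+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big).$$
*For monotone problems, put $Q=L_pR^p/\varepsilon$ and $\theta=\sigma/\varepsilon$. The complexity of achieving $\mathbb EG(z)\le\varepsilon R$, and that of achieving $\mathbb E\|F(z)\|\le\varepsilon$ without constraints, are both*
$$\tilde\Theta\big(1+Q^{\frac2{3p-1}}+Q^{\frac1p}\theta^{1-\frac1p}+\theta^2\big).$$
*These statements hold both for MVI and for SPP.*

*Proof.* The upper bounds are Theorems 1–3. Failure implies a mean-square error of at least $R^2/64$. Applying Theorem 4 with the radii $R$ and $9\varepsilon$ gives the first lower bound.

For the others, take $\mu=C\varepsilon/R$ with $C$ large. If $\|z-z^*\|\ge R/4$, strong monotonicity gives $\|F(z)\|\ge\mu R/4$. It also gives $G(z)\ge\mu R^2/64$. For the SPP gap, test with $z^*$. For the MVI gap, test with the point of the segment $[z^*,z]$ at distance $R/8$ from $z^*$. Both gaps are always nonnegative, so Theorem 4 applies. ∎

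**Corollary 2.** *For the gap and the gradient norm, a complexity bound $\tilde O(Q^a+\theta^2)$, valid for all $Q\ge1$ and $\theta\ge0$, is attainable if and only if $a\ge2/(p+1)$.*

*Proof.* The mixed term is a weighted geometric mean:
$$Q^{\frac1p}\theta^{1-\frac1p}=\big(Q^{\frac2{p+1}}\big)^{\frac{p+1}{2p}}\,(\theta^2)^{\frac{p-1}{2p}}.$$
It is therefore at most $Q^{2/(p+1)}+\theta^2$. If $a<2/(p+1)$ and $\theta^2=Q^a$, it exceeds $Q^a$ by a positive power of $Q$. ∎

## 4 Discussion

Up to logarithms, the optimal gap of a stochastic $p$-th order method is
$$\frac{L_pR^{p+1}}{N^{(3p-1)/2}}+\frac{L_p^{1/p}\sigma^{1-1/p}R^2}{N}+\frac{\sigma R}{\sqrt N}.$$
The middle term decays like $1/N$ at every order. Where it dominates, the problem is as hard as a first-order problem with Lipschitz constant $\lambda$. Formally, at $p=1$ it merges with the first term, which explains its absence from the first-order theory.

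The corresponding term for convex minimization is harmless. In [22], Hessian noise $\sigma_2$ contributes $\sigma_2R^2/N^2$. At $\sigma_2=\sqrt{L_2\sigma}$, this is the geometric mean of $\sigma R/\sqrt N$ and the optimal deterministic rate $L_2R^3/N^{7/2}$, so it cannot exceed both.

Theorem 4 remains valid, with the same proof, if the oracle returns the value and all derivatives of $g_\xi$. It also covers evaluating each sample at a fixed number of points chosen before the sample is drawn. Recursive variance reduction therefore does not remove the middle term.

Several questions remain open.

- The bounds differ by logarithmic factors.
- The lower bound uses noisy derivatives, samples that need not be convex-concave, and a fresh sample at each call. It does not settle the cases of exact derivatives, monotone samples, or unlimited adaptive reuse of a sample.
- The upper bounds need the uniform model estimate (4). We do not know whether pointwise variance alone suffices.
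- We count only oracle calls. A sampled Taylor polynomial need not be monotone, and we do not bound the arithmetic cost of the subproblem in Algorithm 1.
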